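# Optimal Verification of Drafts Sampled without Replacement in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an optimal verifier for multi-draft speculative decoding when the drafts are sampled *without replacement*. Its output has exactly the target distribution, and no verifier with this property accepts a draft more often. For $k$ drafts and a vocabulary of size $V$, it runs in expected time $\tilde O(Vk^{3/2})$, although the transport problem it solves ranges over $\binom Vk$ sets of drafts. The verifier pools the vocabulary into blocks using one randomized convex hull computation, and then selects a draft within a block by a counting rule. We also characterize all acceptance probabilities that such drafts can realize. For independent drafts, the same construction is exactly optimal in time $O(V\log V+k)$.

## 1 Introduction

Why settle for a first draft? We present the *random pooling verifier*: an optimal way to turn several *distinct* samples from a draft distribution $q$ into one sample from a target distribution $p$. In speculative decoding, a small model proposes a set $S$ of $k$ tokens. A *verifier*, which sees $p$, $q$ and the drafts, then outputs a token $Y$. Decoding saves work when $Y$ is one of the drafts, so the problem is to

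$$\text{maximize } \Pr(Y\in S)\quad\text{subject to}\quad Y\sim p. \tag{1}$$

A verifier that satisfies the constraint is *lossless*, and the objective is its *acceptance probability*.

A repeated draft is wasted, so many decoders sample $S$ without replacement. This makes (1) harder, since each draft changes the distribution of the next in a way that depends on its own probability. To our knowledge, the efficient verifiers known for these drafts are all suboptimal, and attaining the optimum at a cost comparable to reading $p$ has remained open. We attain it exactly, for every $p$, $q$ and $k$, in expected time nearly linear in the vocabulary size (Theorems 3 and 4).

**Related work.** Leviathan et al. (2023) and Chen et al. (2023) gave the optimal verifier for one draft. Sun et al. (2023) formulated (1) as an optimal transport problem of size exponential in $k$, and gave a $(1-1/e)$-approximation for independent drafts. Recursive rejection sampling (Miao et al., 2024) was adapted to sampling without replacement by Jeon et al. (2024), Yang et al. (2024) and Chen et al. (2024). QuotaAccept (2026) optimizes sequential verification, testing candidates against precomputed thresholds. Gumbo (2027) analyzes the coupling in which the drafts and the output share Gumbel noise.

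Three works are closest to this one. Khisti et al. (2025) showed that an optimal verifier can first select one draft and then apply the single-draft rule, but finding the selection is itself a large optimization problem. Hu et al. (2025) expressed the optimal *value* of (1) as a minimum over subsets, which they reduced to prefixes of the likelihood ratio order. They found that existing verifiers fall short of this value, both with and without replacement. Thomas & Pal (2025) approach it to a prescribed tolerance by convex minimization, for independent and identically distributed drafts.

## 2 Preliminaries

Let $D=\{1,\dots,n\}$ be the support of $q$ within the vocabulary, and let $1\le k\le n$. The target may have mass outside $D$. We write $q(A)=\sum_{i\in A}q_i$.

**Drafts without replacement.** Draw $b_1\sim q$, and draw each further $b_j$ from $q$ conditioned on the tokens not yet drawn. The verifier receives $(b_1,\dots,b_k)$, and $S=\{b_1,\dots,b_k\}$. Continuing for $n$ draws gives the *full ordering* of $D$.

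**Exponential clocks.** Give each token $i$ an independent exponential clock with rate $q_i$. The minimum of such clocks is independent of the token that attains it, and that token has probability proportional to its rate. By memorylessness, sorting the clocks therefore generates the full ordering. This is the Gumbel-Top-$k$ construction (Yellott, 1977; Kool et al., 2019). A verifier can extend the drafts to a full ordering by giving fresh clocks to the undrafted tokens.

**Cumulative sequences.** Number the tokens so that $p_1/q_1\ge\dots\ge p_n/q_n$. For $0\le i\le n$, define

$$P_i=\sum_{j\le i}p_j,\qquad Q_i=\sum_{j\le i}q_j,\qquad F_i=\Pr\big(S\cap\{1,\dots,i\}\neq\emptyset\big).$$

In particular, $F_0=0$ and $F_n=1$.

**The upper bound.** If $Y\in S$, then either $S$ meets $\{1,\dots,i\}$ or $Y\in\{i+1,\dots,n\}$. Every lossless verifier thus has acceptance probability at most

$$\alpha^*=\min_{0\le i\le n}\,(F_i+P_n-P_i). \tag{2}$$

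This is the prefix bound of Hu et al. (2025).

**Correcting a single draft.** Let a token $Z$ have a known distribution $x$. The *correction step* (Leviathan et al., 2023; Chen et al., 2023) keeps $Z$ with probability $\min(1,p_Z/x_Z)$. Otherwise it draws a token with probability proportional to $(p_i-x_i)_+$. The total probability of keeping $Z$ is $\sum_i\min(p_i,x_i)=1-\sum_i(p_i-x_i)_+$. The output therefore equals $i$ with probability $\min(p_i,x_i)+(p_i-x_i)_+=p_i$.

**Cost model.** Real arithmetic, comparisons, $\exp$, $\log$ and uniform random numbers have unit cost. For running times only, we assume that the entries of $p$ and $q$ are multiples of $1/N$, for a given integer $N\ge\max(V,2)$. The notation $\tilde O$ hides powers of $\log N$.

## 3 Methodology

We will select a draft $Z\in S$ whose distribution is known and as close to $p$ as possible, and then correct it. First, we show how to select within a block of tokens in exact proportion to $q$. Next, we choose the blocks at random so that the distribution of $Z$ has a closed form. Finally, we show that this distribution attains (2).

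### 3.1 Selecting within a block

Split $D$ into a set $H$ of higher priority, a nonempty block $I$, and a set $L$ of lower priority. We must select from $I$ on the event

$$\mathcal E=\{S\cap H=\emptyset,\ S\cap I\ne\emptyset\}.$$

The obvious choice is the first draft in $I$, but given $\mathcal E$ its distribution is not proportional to $q$. Drawing a heavy token first makes the later drafts more likely to hit $H$, so conditioning on $\mathcal E$ penalizes heavy tokens. The following rule removes this bias without having to compute it.

**Definition 1.** On $\mathcal E$, the *block rule* selects $Z$ as follows.

1. Extend the drafts to a full ordering. Let $\nu$ be the number of tokens of $L$ that precede every token of $H$, and put $m=\max(1,k-\nu)$.
2. Let $c_1,c_2,\dots$ be the tokens of $I$ in order of appearance.
3. Independently draw $W$ from $q$ conditioned on $I$. If $W\in\{c_1,\dots,c_{m-1}\}$, select $Z=W$. Otherwise select $Z=c_m$.

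**Theorem 1.** *On $\mathcal E$, the block rule selects an element of $S\cap I$. For every $i\in I$,*

$$\Pr(\mathcal E,\ Z=i)=\Pr(\mathcal E)\,\frac{q_i}{q(I)}. \tag{3}$$

*Proof.* On $\mathcal E$, every draft precedes all of $H$, so $|S\cap L|\le\nu$. Hence $|S\cap I|\ge\max(1,k-\nu)=m$. The tokens $c_1,\dots,c_m$ are therefore drafts, and so is $Z$.

For (3), we may assume that the full ordering comes from one set of clocks. Condition on all clocks outside $I$. Let $T$ be the smallest clock in $H$, let $\sigma$ be the $k$-th smallest in $L$, and let $\tau_j$ be the $j$-th smallest in $I$. A clock that does not exist is taken to be $\infty$. The conditioning fixes $T$, $\sigma$, $\nu$ and $m$. We claim that, almost surely,

$$\mathcal E=\{\tau_m<\min(T,\sigma)\}. \tag{4}$$

There are two cases.

- If $\nu\ge k$, then $m=1$ and $\sigma<T$. The set $S$ misses $H$, and it meets $I$ exactly when $\tau_1<\sigma$.
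- If $\nu<k$, then $m=k-\nu$ and $\sigma\ge T$. The set $S$ misses $H$ exactly when at least $k$ clocks are below $T$, that is, when $\tau_m<T$. It then has at most $\nu<k$ tokens from $L$, so it meets $I$.

This proves (4). If $m>|I|$, the event is empty and there is nothing to prove.

Otherwise, condition further on $c_1,\dots,c_{m-1}$ and $\tau_1,\dots,\tau_m$, and put $C=\{c_1,\dots,c_{m-1}\}$. By (4), we now know whether $\mathcal E$ holds. After time $\tau_{m-1}$ (with $\tau_0=0$), the remaining clocks in $I$ form a fresh exponential race, whose winner is independent of its duration. So $c_m$ is still distributed as $q$ conditioned on $I\setminus C$.

Suppose that $\mathcal E$ holds. A token $i\in C$ is selected when $W=i$, which has probability $q_i/q(I)$. A token $i\in I\setminus C$ is selected with probability

$$\Big(1-\frac{q(C)}{q(I)}\Big)\frac{q_i}{q(I)-q(C)}=\frac{q_i}{q(I)}. \tag{5}$$

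Averaging over the conditioning gives (3). ∎

Equation (5) is the identity behind the estimator of Raj (1956), which Kool et al. (2020) study as the stochastic sum-and-sample estimator. What makes it usable here is the index $m$. It is determined by the tokens outside the block, and it points to a draft whose identity has no influence on $\mathcal E$. The rule takes $O(n)$ time, since $\nu$ can be counted without sorting the fresh clocks.

### 3.2 Selecting the blocks

A set of *knots* $K\subseteq\{0,\dots,n\}$ containing $0$ and $n$ cuts $D$ into blocks $\{l+1,\dots,r\}$, one for each pair of consecutive knots $l<r$. To *select with knots $K$*, find the first block that meets $S$ and apply the block rule, with $H$ the union of the earlier blocks and $L$ the union of the later ones.

The block $\{l+1,\dots,r\}$ is used with probability $F_r-F_l$. By Theorem 1,

$$\Pr(Z\le i)=F^K_i:=F_l+\frac{Q_i-Q_l}{Q_r-Q_l}(F_r-F_l),\qquad l\le i\le r. \tag{6}$$

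Thus we can realize any linear interpolation of $F$ through a set of knots. It remains to mix these interpolations in the right proportions.

Let $J$ consist of $0$, $n$ and the indices $j$ with $p_j/q_j>p_{j+1}/q_{j+1}$. The polygon through all points $(Q_i,P_i)$ is concave, and $J$ is its set of corners, counting the endpoints.

**Definition 2.** For $u\in[0,1]$, let $M_u:[0,1]\to\mathbb R$ be the least concave majorant of the points

$$(Q_j,\ P_j-uF_j),\qquad j\in J.$$

Let $K(u)$ be the indices of its corners, including $0$ and $n$. *Random pooling* draws $u$ uniformly, independently of the drafts, and selects with knots $K(u)$.

The points are already sorted, so a convex hull scan finds $M_u$ in $O(n)$ time. To describe its corners, define for any sequence $X$

$$\Delta_X(l,j,r)=(Q_r-Q_l)X_j-(Q_r-Q_j)X_l-(Q_j-Q_l)X_r .$$

An interior index $j\in J$ is a corner exactly when its point lies strictly above every chord across it. In other words,

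$$j\in K(u)\iff \Delta_P(l,j,r)>u\,\Delta_F(l,j,r)\ \text{ for all } l,r\in J\text{ with }l<j<r. \tag{7}$$

We will also use that moving every point vertically by at most $\varepsilon$ moves the majorant by at most $\varepsilon$.

**Theorem 2.** *The draft selected by random pooling satisfies*

$$\Pr(Z\le i)=P_i-M_1(Q_i),\qquad 0\le i\le n. \tag{8}$$

*Proof.* Fix $i$. Since $0\le F_j\le1$, the map $u\mapsto M_u(Q_i)$ is Lipschitz. By (7), the set $K(u)$ changes at only finitely many values of $u$. On an interval where it equals $K$, the majorant interpolates the points indexed by $K$. So $M_u(Q_i)=P^K_i-uF^K_i$, where $P^K$ is defined as in (6), and the derivative in $u$ is $-F_i^K$. It follows that

$$\Pr(Z\le i)=\int_0^1F_i^{K(u)}\,du=M_0(Q_i)-M_1(Q_i).$$

Finally, $M_0$ is the concave polygon through the points $(Q_i,P_i)$, so $M_0(Q_i)=P_i$. ∎

The mixture never has to be written down. One hull, at a random $u$, samples from it. A second hull, at $u=1$, gives the distribution of the result.

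### 3.3 The random pooling verifier

The *random pooling verifier* has three steps.

1. Select $Z\in S$ by random pooling.
2. For $i\in D$, put $d_i=M_1(Q_i)-M_1(Q_{i-1})$ and $x_i=p_i-d_i$. Put $x_i=0$ outside $D$.
3. Apply the correction step to $Z$ and $x$, and output the result $Y$.

**Theorem 3.** *For all $p$, $q$ and $k$, the random pooling verifier is lossless and has acceptance probability $\alpha^*$. It is therefore an optimal solution of (1).*

*Proof.* By Theorem 2, $x$ is the distribution of $Z$, so the correction step gives $Y\sim p$.

The function $M_1$ is concave and $M_1(0)=0$. Its positive increments $d_i$ therefore precede all the others, and they sum to its maximum, which is attained at a corner:

$$\sum_{i\in D}(d_i)_+=\max_{j\in J}\,(P_j-F_j).$$

The output is a draft whenever $Z$ is kept. Since $\min(p_i,x_i)=p_i-(d_i)_+$ on $D$, we obtain

$$\Pr(Y\in S)\ \ge\ \sum_{i\in D}\min(p_i,x_i)\ =\ P_n-\max_{j\in J}\,(P_j-F_j)\ \ge\ \alpha^*.$$

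The upper bound (2) gives equality. ∎

**Running time.** Given $F$ and the sorted order, the verifier takes $O(V)$ time. However, each $F_i$ is a sum over exponentially many draws, and substituting a numerical approximation would bias the output. We avoid both problems by refining an approximation until each decision of the exact verifier is certain.

**Theorem 4.** *The random pooling verifier can be executed exactly in expected time $O(Vk^{3/2}\log^2N)$.*

*Proof.* See Appendices A and B. ∎

The dependence on $V$ is optimal up to logarithmic factors. If $q$ is uniform and $p$ is a point mass at an unknown token, any lossless verifier must read $\Omega(V)$ entries of $p$ on average to find that token.

**Prescribing the acceptance of every token.** Some tokens may be more valuable to accept than others. Call $a\in[0,\infty)^D$ *realizable* if some rule, which either selects a draft or abstains, selects each $i$ with probability $a_i$.

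**Corollary 1.** *Order $D$ by decreasing $a_i/q_i$, and define $F$ in this order. Then $a$ is realizable if and only if $a_1+\dots+a_i\le F_i$ for all $i$. In that case, one run of the verifier realizes it.*

*Proof.* The condition is necessary, since selecting from $\{1,\dots,i\}$ requires $S$ to meet this set. Conversely, the condition gives $\sum_ia_i\le1$. Let $p$ equal $a$ on $D$, and put the remaining mass on a dummy token. Run the verifier, and abstain unless $Z$ is kept. As $P\le F$ and $P_0=F_0$, the proof of Theorem 3 shows that every $d_i\le0$. So $i$ is selected and kept with probability $\min(p_i,x_i)=a_i$. ∎

**Other ways of drafting.** The proofs of Theorems 2 and 3 depend on the sampling scheme only through Theorem 1. This gives the following result for independent drafts.

**Corollary 2.** *For $k$ independent drafts from $q$, an optimal lossless verifier runs in worst-case time $O(V\log V+k)$.*

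*Proof.* Condition on which of $H$, $I$ and $L$ contains each draft. The first draft in $I$ is then distributed as $q$ conditioned on $I$, so selecting it satisfies (3). Use it in place of the block rule, with $F_i=1-(1-Q_i)^k$. ∎

A decoder may also draft a fixed set $A$, such as the most likely tokens, and sample $k$ further tokens without replacement from the rest. Every lossless verifier has $\Pr(Y\in A)=p(A)$. Applying our verifier with $q$ conditioned on the complement of $A$ is therefore optimal for this scheme too. The case $k=1$ is the greedy drafting of Hu et al. (2025).

**Scope & limitations.** The number of drafts must be fixed before they are drawn. The verifier can be used at each node of a draft tree whose children are sampled in this way. Optimality refers to the single-position problem (1), and we make no claim about the expected accepted length over a whole tree. Running times are operation counts in the model of Section 2, and we have not measured decoding speed.

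### 3.4 Relation to other methods

**Relation to optimal transport.** Solving (1) directly requires a variable for each set of drafts and each token in it. Alternatively, the realizable vectors form a polymatroid with rank function $A\mapsto\Pr(S\cap A\ne\emptyset)$. General methods (Grötschel et al., 1988) then give a mixture of priority rules, using polynomially many evaluations of this function on arbitrary sets. Random pooling needs its values on just one chain of $n$ sets, and these can be computed together.

**Relation to auctions.** Corollary 1 is an analogue of the theorem of Border (1991) on auctions with independent, identically distributed bidders. Pooling by a convex hull is the ironing of Myerson (1981). That mixtures of pooling rules generate all monotone allocations below a majorization constraint is also known in that setting (see Kleiner et al., 2021). There, ties within a block can be broken by symmetry. Theorem 1 supplies a tie-breaking rule for sampling without replacement, and Theorem 2 samples the mixture in linear time.

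## 4 Examples

### 4.1 Three tokens and two drafts

Let $k=2$, $q=(\tfrac14,\tfrac12,\tfrac14)$ and $p=(\tfrac23,\tfrac14,\tfrac1{12})$. The drafts $(2,3)$ and $(3,2)$ have probabilities $\tfrac14$ and $\tfrac16$. Hence $F_1=\tfrac7{12}$, $F_2=F_3=1$ and $\alpha^*=\tfrac{11}{12}$.

Within the block $\{2,3\}$, taking the first draft would select the tokens in the ratio $3:2$. The block rule selects them in the required ratio $2:1$.

The slopes of $P-uF$ against $Q$ are $\tfrac{8-7u}3$, $\tfrac{3-5u}6$ and $\tfrac13$. For $u<\tfrac15$, every token is its own block. For larger $u$, tokens 2 and 3 are pooled. Thus $x=(\tfrac7{12},\tfrac{11}{36},\tfrac19)$, in agreement with (8), and $\sum_i\min(p_i,x_i)=\tfrac{11}{12}\approx0.92$.

On the same instance, recursive rejection sampling without replacement accepts with probability $\tfrac7{12}+\tfrac14\cdot\tfrac12+\tfrac16\cdot\tfrac13=\tfrac{55}{72}\approx0.76$.

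### 4.2 Testing drafts in order is not enough

Let $k=2$, let $q$ be uniform on three tokens, and let $p=(\tfrac23,\tfrac13,0)$. Here $P=F$, so our verifier always accepts.

Consider any lossless verifier that decides on each draft before looking at the next, and never returns to a rejected draft. Suppose it accepts a first draft equal to 2 with probability $t$. It then accepts token 1 with probability at most $\tfrac23-\tfrac t6$, and token 2 with probability at most $\min(\tfrac13,\tfrac16+\tfrac t3)$. The sum is at most $\tfrac{11}{12}$ for every $t$, so no choice of thresholds makes such a verifier optimal.

## 5 Discussion

We have shown that drafts sampled without replacement can be verified optimally and losslessly in time nearly linear in the vocabulary size. The block rule handles the dependence between the drafts. Once it is available, the transport problem reduces to two convex hulls.

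The argument applies to any sampling scheme that has a rule satisfying (3). Two questions remain: which adaptive choices of the number of drafts admit such a rule, and whether pooling can help to verify several levels of a draft tree jointly.

## References

- K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- Z. Chen et al. Sequoia: Scalable and robust speculative decoding. *NeurIPS*, 2024.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440, 2027.
- Z. Hu et al. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.
- W. Jeon et al. Recursive speculative decoding: Accelerating LLM inference via sampling without replacement. arXiv:2402.14160, 2024.
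- A. Khisti et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*, 2025.
- A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: Economic applications. *Econometrica*, 2021.
- W. Kool, H. van Hoof, and M. Welling. Stochastic beams and where to find them: The Gumbel-top-k trick for sampling sequences without replacement. *ICML*, 2019.
- W. Kool, H. van Hoof, and M. Welling. Estimating gradients for discrete random variables by sampling without replacement. *ICLR*, 2020.
- Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. *ASPLOS*, 2024.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275, 2026.
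- D. Raj. Some estimators in sampling with varying probabilities without replacement. *Journal of the American Statistical Association*, 1956.
- Z. Sun, A. T. Suresh, J. H. Ro, A. Beirami, H. Jain, and F. Yu. SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*, 2023.
- R. Thomas and A. Pal. Global resolution: Optimal multi-draft speculative sampling via convex minimization. arXiv preprint, 2025.
- L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
- S. Yang, S. Huang, X. Dai, and J. Chen. Multi-candidate speculative decoding. arXiv:2401.06706, 2024.
- J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 1977.

## A Computation of $F$

We integrate over the first clock in a prefix. Kool et al. (2020, Appendix B) use the same device to compute the probability of a single unordered sample. To bound the error we need the following result.

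**Trapezoidal rule** (Trefethen & Weideman, 2014, Theorem 5.1). *Let $w$ be analytic in the strip $|\operatorname{Im}z|<a$ and tend to $0$ uniformly as $|z|\to\infty$ in the strip. Suppose that $\int_{\mathbb R}|w(s+\mathrm iy)|\,ds\le B$ whenever $|y|<a$. Then, for every $h>0$,*

$$\Big|h\sum_{j\in\mathbb Z}w(jh)-\int_{\mathbb R}w(s)\,ds\Big|\le\frac{2B}{e^{2\pi a/h}-1}.$$

**Lemma 1.** *For $0<\varepsilon\le\frac12$, numbers $\hat F_0,\dots,\hat F_n$ with $|\hat F_i-F_i|\le\varepsilon$ can be computed deterministically in time $O(nk^{3/2}\log^2(N/\varepsilon))$.*

*Proof.* Put $\hat F_0=0$ and fix $i\ge1$. The first clock in $\{1,\dots,i\}$ is exponential with rate $Q_i$. Its token is drafted exactly when fewer than $k$ clocks precede it. The probability that fewer than $k$ clocks of tokens $j>i$ are below $t$ is

$$G_i(t)=\sum_{\substack{C\subseteq\{i+1,\dots,n\}\\|C|<k}}\ \prod_{j\in C}(1-e^{-q_jt})\prod_{j>i,\ j\notin C}e^{-q_jt}.$$

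Substituting $t=e^s$ gives

$$F_i=\int_{\mathbb R}w_i(s)\,ds,\qquad w_i(s)=Q_ie^s\exp(-Q_ie^s)\,G_i(e^s).$$

*Discretization.* The function $w_i$ is entire. Let $a=k^{-1/2}$ and $|y|\le a$. Put $t=e^{s+\mathrm iy}$ and $t'=\operatorname{Re}t=e^s\cos y>0$. Then $|e^{-q_jt}|=e^{-q_jt'}$, and

$$|1-e^{-q_jt}|=\Big|q_jt\int_0^1e^{-q_jtv}\,dv\Big|\le\frac{1-e^{-q_jt'}}{\cos y}.$$

Each term of $G_i$ has at most $k-1$ factors of this form, and $|t|=t'/\cos y$. Moreover, $G_i(t')\le1$ and $\cos^ky\ge(1-\frac1{2k})^k\ge\frac12$. Hence

$$|w_i(s+\mathrm iy)|\le2\,Q_it'e^{-Q_it'}.$$

The right-hand side tends to $0$ uniformly in the strip, and its integral over $s$ is $2$. With $h=2\pi a/\log(1+8/\varepsilon)$, the trapezoidal rule therefore has error at most $\varepsilon/2$.

*Truncation.* For $z>0$ we have $ze^{-z}\le\min(z,1/z)$. As $1/N\le Q_i\le1$, it follows that $0\le w_i(s)\le Ne^{-|s|}$ for real $s$. Put $\Lambda=\log(4N/\varepsilon)$. Dropping the nodes with $|s|>\Lambda+h$ changes the trapezoidal sum by at most $2\int_\Lambda^\infty Ne^{-s}\,ds=\varepsilon/2$.

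*Cost.* There remain $O(\sqrt k\log^2(N/\varepsilon))$ nodes, and they are the same for all $i$. At a node $t=e^s$, the value $G_i(t)$ is the sum of the coefficients of $z^0,\dots,z^{k-1}$ in

$$\prod_{j>i}\big(e^{-q_jt}+(1-e^{-q_jt})z\big).$$

Multiplying in one factor at a time modulo $z^k$, starting from $j=n$, gives all these values in $O(nk)$ time. ∎

## B Proof of Theorem 4

Sorting takes $O(V\log V)$ time. The block rule takes $O(V)$ time and does not use $F$. The verifier uses $F$ in just three decisions, which we drive by independent uniform variables $u$, $v$ and $v'$.

For each decision, we hold its uniform variable fixed and apply Lemma 1 with $\varepsilon=2^{-t}N^{-3}$ in rounds $t=1,2,\dots$, until the corresponding test below succeeds. A successful test returns the decision that the exact $F$ would give. Hats denote quantities computed from $\hat F$. Recall that $n\le V\le N$.

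**Choosing the knots.** For $l<j<r$ in $J$, the number $\Delta_P(l,j,r)$ is positive, because $j$ is a corner of a concave polygon. It is also a multiple of $N^{-2}$, so it is at least $N^{-2}$. For interior $j\in J$, define

$$\gamma_j=\max_{l,r\in J:\ l<j<r}\frac{\Delta_F(l,j,r)}{\Delta_P(l,j,r)}.$$

By (7), $j\in K(u)$ exactly when $\gamma_j<1/u$. Since $|\Delta_{\hat F}-\Delta_F|\le2\varepsilon$, we have $|\hat\gamma_j-\gamma_j|\le\delta:=2\varepsilon N^2$.

For any real $\lambda$, the set $\hat K_\lambda=\{0,n\}\cup\{j:\hat\gamma_j<\lambda\}$ is the corner set of the least concave majorant of the points $(Q_j,\lambda P_j-\hat F_j)$, $j\in J$. It can thus be found in $O(n)$ time, without computing the $\hat\gamma_j$. Furthermore,

$$\hat K_{1/u-\delta}\subseteq K(u)\subseteq\hat K_{1/u+\delta}.$$

The test succeeds if the two outer sets agree. It can fail only if $1/u$ is within $\delta$ of some $\hat\gamma_j$. These numbers are deterministic and the density of $1/u$ is at most $1$, so the failure probability is at most $2n\delta\le4N^3\varepsilon$.

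**Keeping the selected draft.** The knots are exact, so $Z\sim x$. We keep $Z$ when $vx_Z\le p_Z$. Since $|\hat M_1-M_1|\le\varepsilon$, we have $|\hat x_i-x_i|\le2\varepsilon$ for every $i$.

The test succeeds if $|v\hat x_Z-p_Z|>2\varepsilon$, in which case this difference has the correct sign. Failure implies $|vx_Z-p_Z|\le4\varepsilon$, which has probability at most

$$\sum_{i:\,x_i>0}x_i\cdot\frac{8\varepsilon}{x_i}\le8N\varepsilon.$$

**Drawing a replacement.** Number the whole vocabulary $1,\dots,V$, and let $R_j=\sum_{i\le j}(p_i-x_i)_+$. This step is reached with probability $R_V$, which we may assume is positive. It outputs the first $j$ with $R_j>v'R_V$.

Each difference $R_j-v'R_V$ is known to within $4N\varepsilon$. The test succeeds if all the estimated differences exceed $4N\varepsilon$ in absolute value. Failure implies $|R_j-v'R_V|\le8N\varepsilon$ for some $j$. The probability of reaching this step and failing is therefore at most

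$$R_V\cdot V\cdot\frac{16N\varepsilon}{R_V}\le16N^2\varepsilon.$$

**Total cost.** Each decision remains open after round $t$ with probability at most $16\cdot2^{-t}$. The procedure thus stops almost surely, and its output is that of the exact verifier. By Lemma 1, its expected time is

$$O\Big(V\log V+\sum_{t\ge1}2^{-t}\,Vk^{3/2}(\log N+t)^2\Big)=O\big(Vk^{3/2}\log^2N\big).\qquad∎$$
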